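# DGA-Muon Is Scale-Free: Convergence Uniform in the Row Scales and a Separation from Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

DGA-Muon divides each row of the orthogonalized momentum by a running norm of the corresponding gradient row. Its existing guarantee assumes bounded gradients and is proportional to the ratio of the largest to the smallest scaling factor, so it worsens as the method adapts. We prove a guarantee without this ratio. Under nondegenerate noise with a bounded fourth moment and Lipschitz covariance, DGA-Muon finds an $\epsilon$-stationary point of the row-normalized problem in $O(\epsilon^{-4})$ steps, uniformly over all row scales and all small stabilizers. Gradients may be unbounded, and the noise may be skewed. For uncorrelated noise rows and aspect ratio at least two, the bound matches that of SGD given the exact row preconditioner, up to a logarithm. We also show that the original assumptions alone admit no stabilizer-free bound. Finally, we construct problems with row-scale ratio $\kappa$ on which the cost of DGA-Muon is independent of $\kappa$, while Muon needs $\Omega(\kappa^{1/3})$ steps under every warmup-then-decay step-size rule. This answers a question of Zhang and Yu.

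## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Its performance in language-model training has prompted variants that give each row or column its own step size. These include NorMuon (Li et al., 2025), NAMO-D (Zhang, Liu and Schaeffer, 2026) and DGA-Muon (Zhang and Yu, 2026).

One line of theory concerns Muon itself. Li and Hong (2025) and Shen et al. (2025) proved $O(\epsilon^{-4})$ bounds, and Tao et al. (2026) obtained matching upper and lower bounds under matrix-valued noise. A second line concerns adaptive scaling. The analysis of NAMO-D clamps all scaling factors to within a constant of each other. For NorMuon, Zhang and Lin (2026) showed that row normalization costs a dimension factor in the worst case. MuonEq (Chang et al., 2026) and MALT (Wu et al., 2026) also have nonconvex guarantees, but they alter the matrix that is orthogonalized. We know of no earlier nonconvex bound that is uniform in the row scales for a method that scales only after orthogonalization.

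The closest result is Theorem 1 of Zhang and Yu (2026). It assumes smoothness, bounded variance and bounded stochastic gradients, and gives an error $O(1/T+\sigma+\eta)$. For an $m\times n$ matrix with $m\le n$, optimizing its explicit form over momentum and step size gives the leading complexity
$$(s_{\max}/s_{\min})^4\,m^2\,L\Delta\sigma^2\epsilon^{-4},$$
where $s_{\min}$ and $s_{\max}$ bound all scaling factors. The a priori value of this ratio is $1+G_{\max}/\delta$, for a small stabilizer $\delta$. The authors leave open when their scaling provably improves on Muon.

In this work, we remove the ratio. Suppose the rows have unknown scales $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_m)$, and that the problem is smooth with nondegenerate noise once these are divided out. Theorem 1 shows that DGA-Muon reaches $\|\Lambda^{-1}\nabla f\|_F\le\epsilon$ in $O(\epsilon^{-4})$ steps, with a constant independent of $\Lambda$ and $\delta$. For uncorrelated noise rows and $n\ge2m$, the factor $m^2$ disappears too, leaving
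$$\widetilde O\big(L\Delta\sigma^2\epsilon^{-4}\big),$$
with $L$ and $\sigma$ measured after normalization. Theorem 2 shows that Muon has no such scale-free guarantee.

A change of variables does not prove this, because the polar factor does not commute with row scaling. We instead prove inequalities for $\operatorname{Orth}(\Lambda N)$ in which $\Lambda$ cancels, apply them to Gaussian momentum, and transfer the conclusion to the actual momentum. Several ingredients have precedents:

- Scale-independent stability of the polar factor is due to Li (1997).
- Xie (2026) and Chen et al. (2026) studied the mean polar update under Gaussian noise and its gradient-like behavior for weak signals.
- Noise symmetry was used for sign methods by Bernstein et al. (2018).
- Our Gaussian distance estimates follow the style of Sankar, Spielman and Teng (2006), and the transfer uses Lindeberg's replacement method.

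## 2 Preliminaries: Muon and DGA-Muon

We take $m\le n$, since transposition covers tall matrices. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $A_i$ for row $i$ of $A$. The matrix $A_J$ keeps the rows in $J$ and zeroes the others, as in $A_{<i}$ or $A_{-i}$ (all rows but $i$). Its row span is $\operatorname{span}A_J$. The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants. Throughout, $\Delta\ge f(W_1)-\inf f$ is positive, and $\hat t$ is uniform on $\{1,\dots,T\}$ and independent of the run.

**Muon.** For a thin SVD $M=U\Sigma V^\top$ with $U\in\mathbb R^{m\times m}$, let $O=\operatorname{Orth}(M)=UV^\top$ and $P=(MM^\top)^{1/2}$. Then
$$OO^\top=I,\qquad M=PO,\qquad \langle M_i,O_j\rangle=P_{ij},\qquad O\in\partial\|M\|_*. \tag{1}$$
Given stochastic gradients $G_t$ and $M_0=0$, Muon sets $M_t=\beta_1M_{t-1}+(1-\beta_1)G_t$ and $W_{t+1}=W_t-\eta\operatorname{Orth}(M_t)$.

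**DGA-Muon.** Put $w_{t,j}(\beta)=(1-\beta)\beta^{t-j}/(1-\beta^t)$ for $1\le j\le t$. DGA-Muon computes
$$\hat v_{t,i}=\sum_jw_{t,j}(\beta_2)\|G_{j,i}\|^2,\qquad s_t=\operatorname{clip}\Big(\frac1{\sqrt{\hat v_t}+\delta}\Big),\qquad W_{t+1}=W_t-\eta\operatorname{Diag}(s_t)\operatorname{Orth}(M_t).$$
Here $\operatorname{clip}(s)$ projects each entry onto $[c\operatorname{median}(s),\,d\operatorname{median}(s)]$, with $c\le1\le d$. This map is monotone and positively homogeneous. It preserves the order of the entries and keeps them within their original range.

Since $\operatorname{Orth}$ ignores positive scalars, we may replace $M_t$ by $\hat M_t=\sum_jw_{t,j}(\beta_1)G_j$. With $\alpha=1-\beta$, the weights sum to one and satisfy
$$\sum_jw_{t,j}(t-j)\le\frac\beta\alpha,\qquad\sum_jw_{t,j}(t-j)^2\le\frac2{\alpha^2},\qquad\sum_jw_{t,j}^2\le w_{t,t}\le\alpha+\frac1t. \tag{2}$$

## 3 On the Origin and Necessity of the Scaling Ratio

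We first examine the assumptions of Zhang and Yu: (A1) $\nabla f$ is $L$-Lipschitz; (A2) $G_t$ is conditionally unbiased with variance at most $\sigma^2$; (A3) $\|G_t\|\le G_{\max}$.

### 3.1 Unbounded Gradients

We follow the momentum argument of Cutkosky and Mehta (2020), keeping the random denominator. Let $\gamma=\eta/\delta$, $\alpha=1-\beta_1$ and $V_t=\sum_i\hat v_{t,i}$. Each $s_{t,i}$ lies in $[1/(\delta+\sqrt{V_t}),1/\delta]$, so steps have norm at most $\gamma\sqrt m$. By (2), the error $E_t=\hat M_t-\nabla f(W_t)$ obeys
$$\mathbb E\|E_t\|_*\le\sigma\sqrt{m(\alpha+1/t)}+\gamma mL\beta_1/\alpha.$$
By (1),
$$\langle\nabla f(W_t),\operatorname{Diag}(s_t)O_t\rangle\ge\frac{\|\nabla f(W_t)\|_*}{\delta+\sqrt{V_t}}-\frac{2\|E_t\|_*}\delta.$$
Summing the smoothness inequality gives
$$\mathbb E\,\frac{\delta\|\nabla f(W_{\hat t})\|_*}{\delta+\sqrt{V_{\hat t}}}\le B:=\frac\Delta{\gamma T}+2\sigma\sqrt m\Big(\sqrt\alpha+\frac2{\sqrt T}\Big)+\frac{2\gamma mL}\alpha. \tag{3}$$

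If $\beta_2\le\beta_1$, Minkowski's inequality and (2) give $\sqrt{V_t}\le\|\nabla f(W_t)\|_*+\nu_t+B$, where the noise contribution has $\mathbb E\nu_t^2\le\sigma^2$. With probability at least $1-\frac18-\frac19$, the ratio in (3) is at most $8B$ and $\nu_{\hat t}\le3\sigma$. Rearranging proves the following.

**Proposition 1 (Convergence without Bounded Gradients).** *Under (A1) and (A2), inequality (3) holds. If also $\beta_2\le\beta_1$ and $B\le\delta/16$, then $\|\nabla f(W_{\hat t})\|_*\le(17+48\sigma/\delta)B$ with probability at least $3/4$.*

For $\sigma>0$ and large $T$, the choices $\alpha=\sqrt{L\Delta/(\sigma^2T)}$ and $\gamma=\sqrt{\alpha\Delta/(mLT)}$ give $B\lesssim(m^2L\Delta\sigma^2/T)^{1/4}$. Under (A3), inequality (3) recovers the earlier theorem with its a priori ratio, up to constants and in the larger nuclear norm.

### 3.2 The Noiseless Regime

These assumptions force a dependence on $\delta$. To show this, we keep the gradient constant along the trajectory, a device also used by Zhang and Lin (2026).

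Let $m=n=2$, $W_1=0$, $\delta\le\epsilon$, $c\le\delta/\epsilon$, $d\ge\epsilon/\delta$ and $\epsilon^2\le L\Delta/C$. While every gradient equals $A=\operatorname{Diag}(\epsilon,\delta)$, clipping is inactive and
$$W_t=-(t-1)\eta S,\qquad S=\operatorname{Diag}\Big(\frac1{\epsilon+\delta},\frac1{2\delta}\Big),\qquad a:=\langle A,S\rangle\in[1,3/2].$$
Choose a smooth $\phi$ with $\phi(u)=u$ on $[-\Delta/2,\Delta/2]$, $|\phi|\le\Delta$, $|\phi'|\le1$ and $|\phi''|\lesssim1/\Delta$.

If $\eta\le80\delta^2/L$, take $f(W)=\phi(\langle A,W\rangle)$. Its gradient stays equal to $A$ for $t\le L\Delta/(240\delta^2)$.

Otherwise, let $\psi(u)=u-\sin(2\pi u)/(2\pi)$ and take
$$f(W)=\phi\Big(\langle A,W\rangle-\eta a\,\psi\big(\langle S,W\rangle/(\eta\|S\|^2)\big)\Big).$$
The inner function has value $0$ and gradient $A$ at every $W_t$. Everywhere, its gradient has norm at most $8\epsilon$ and its Hessian has norm at most $12\pi\delta^2/\eta\le L/2$. Both choices of $f$ are therefore $L$-smooth.

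**Proposition 2 (Unavoidable Dependence on the Stabilizer).** *For the parameters above and any $\eta,\beta_1,\beta_2$, some $f$ satisfies (A1)–(A3) with $\sigma=0$ and $G_{\max}=8\epsilon$, yet $\|\nabla f(W_t)\|>\epsilon$ for all $t\le L\Delta/(240\delta^2)$.*

**Summary.** Bounded gradients are unnecessary, and they do not prevent a nearly silent row from taking enormous steps. We will replace them by a lower bound on each row's noise, relative to that row's own scale.

## 4 Scale-Free Geometry of the Polar Factor

The following lemmas are deterministic. The first refines the alignment lemma of Zhang and Yu by letting each row keep its own scaling factor.

**Lemma 1 (Ordered Alignment).** *Let $0<s_1\le\dots\le s_m$ and $O=\operatorname{Orth}(M)$. For every $Y$,*
$$\sum_is_i\langle Y_i,O_i\rangle\ge\sum_is_i\big(\|M-Y_{>i}\|_*-\|M-Y_{\ge i}\|_*\big).$$
*In particular, $\sum_is_i\langle M_i,O_i\rangle\ge\sum_is_i\operatorname{dist}(M_i,\operatorname{span}M_{<i})$.*

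*Proof.* With $s_0=0$, the left side equals $\sum_j(s_j-s_{j-1})\langle Y_{\ge j},O\rangle$. By (1), $\langle Y_{\ge j},O\rangle\ge\|M\|_*-\|M-Y_{\ge j}\|_*$. Summation by parts proves the first claim.

For the second, take $Y=M$. Append the unit residual of $M_i$ from $\operatorname{span}M_{<i}$, as row $i$, to the polar partial isometry of $M_{<i}$. The result has operator norm at most one. Testing $M_{\le i}$ against it gives $\|M_{\le i}\|_*\ge\|M_{<i}\|_*+\operatorname{dist}(M_i,\operatorname{span}M_{<i})$. ∎

**Lemma 2 (Single-Row Response).** *Let $M^\pm$ have full row rank and agree outside row $i$, with $M_i^\pm=\lambda(z\pm y)$ and $\lambda>0$. Let $\Pi$ project onto the orthogonal complement of the other rows. Put $a=\Pi z$, $b=\Pi y$,*
$$D=\langle y,O_i^+-O_i^-\rangle,\qquad\Theta=\|a+b\|\|a-b\|-\langle a+b,a-b\rangle.$$
*Then $D\ge0$ and $D(D+2\|z\|)\ge2\Theta$. Moreover, $\Theta\ge2(\|b\|^2-\|a\|^2)$ and $\Theta\ge2\|b\|^2\sin^2\angle(a,b)$.*

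*Proof.* Rescale both matrices so that $\lambda=1$. Let $E=O^+-O^-$ and $k^\pm=((P^\pm)^{-1})_{ii}$. Cauchy–Schwarz gives $P^\pm\succeq e_ie_i^\top/k^\pm$. By (1),
$$2D=\langle M^+-M^-,E\rangle=\tfrac12\operatorname{tr}\big((P^++P^-)EE^\top\big)\ge\tfrac12\Big(\frac1{k^+}+\frac1{k^-}\Big)\|E_i\|^2.$$
Since $O^\pm=(P^\pm)^{-1}M^\pm$, we have $\Pi O_i^\pm=k^\pm(a\pm b)$. Hence $\|E_i\|^2\ge2k^+k^-\Theta$, and
$$2D\ge(k^++k^-)\Theta\ge\frac{4\Theta}{P^+_{ii}+P^-_{ii}}.$$
The denominator equals $\langle z,O_i^++O_i^-\rangle+D\le2\|z\|+D$. Both bounds on $\Theta$ follow from the identity
$$\|a+b\|^2\|a-b\|^2=(\|a\|^2-\|b\|^2)^2+4\|a\|^2\|b\|^2\sin^2\angle(a,b).\qquad∎$$

For positive diagonal $\Lambda$, write $O(N)=\operatorname{Orth}(\Lambda N)$ and $q_i(N)=\langle N_i,O(N)_i\rangle=P_{ii}/\lambda_i\ge0$. The second bound below is a version of the perturbation result of Li (1997).

**Lemma 3 (Relative Stability).** *Let $N$ have full row rank and let $e=\|N'-N\|/\sigma_{\min}(N)$. Then*
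$$|q_i(N')-q_i(N)|\le e\,q_i(N),\qquad\|O(N')_i-O(N)_i\|\le4\min(e,1).$$

*Proof.* For $M=\Lambda N$ and $M'=\Lambda N'$ we have $(1-e)_+^2MM^\top\preceq M'M'^\top\preceq(1+e)^2MM^\top$. Operator monotonicity of the square root gives the first bound.

The second is trivial for $e>1/2$. Otherwise, differentiate along the segment from $N$ to $N'$. With $F=N^\dagger\dot N$, we get $POF=\dot PO+P\dot O$, so
$$\dot O(I-O^\top O)=OF(I-O^\top O).$$
The skew matrix $\Omega=\dot OO^\top$ solves $P\Omega+\Omega P=PH-H^\top P$, where $H=OFO^\top$. In an eigenbasis of $P$, each $\Omega_{jl}$ is a convex combination of $H_{jl}$ and $-H_{lj}$. Thus $\|\Omega\|^2\le2\|H\|^2$, and $\|\dot O\|\le\sqrt2\|F\|\le2\sqrt2e$ along the segment. ∎

## 5 Theoretical Analysis

**Assumptions.** Let $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_m)\succ0$ and $\kappa=\max_i\lambda_i/\min_i\lambda_i$. Define
$$g(W)=\Lambda^{-1}\nabla f(W),\qquad g_t=g(W_t),\qquad\xi_t=\Lambda^{-1}G_t-g_t.$$
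Let $\mathcal F_t$ be the history up to $G_t$. For some $L>0$, $K\ge1$ and $\mu\in(0,1]$, we assume the following, whichever adapted points are queried.

- **(B1)** (Smoothness) $\|g(W)-g(W')\|\le L\|\Lambda(W-W')\|$.
- **(B2)** (Moments) $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\xi_t\|^4\mid\mathcal F_{t-1}]\le K$.
- **(B3)** (Nondegeneracy) The conditional covariance of $\xi_t\in\mathbb R^{mn}$ is $\Sigma(W_t)$, where $\frac\mu nI\preceq\Sigma(W)\preceq\frac1nI$ and $\|\Sigma(W)-\Sigma(W')\|_*\le KL\|\Lambda(W-W')\|$.

The stabilizer and clipping must leave room to adapt:
$$0<\delta\le\min_i\lambda_i,\qquad c\le1/\kappa,\qquad d\ge\kappa. \tag{4}$$
In particular, $\delta$ may be arbitrarily small and clipping may be switched off. We distinguish three cases:

- **(a)** There is no further assumption.
- **(b)** Distinct rows of $\xi_t$ are conditionally uncorrelated, and $m=n$.
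- **(c)** Distinct rows of $\xi_t$ are conditionally uncorrelated, and $m<n$.

Fix a failure probability $p\in(0,1/2]$, and put
$$\Xi=\frac{nK}{\mu p},\qquad\zeta=\frac{\mu(n-m+1)}n,\qquad\rho=\sqrt{2m/\mu}.$$
The letter $Q$ denotes a quantity bounded by $\Xi^C$, which may change between occurrences. It never depends on $\Lambda$, $\delta$, $c$ or $d$.

**Gaussian momentum.** Fix $x\in\mathbb R^{m\times n}$ and $\tau\in(0,1]$, and write $\bar x=\min(\|x\|,1)$. Let $Z$ be centered Gaussian with covariance as in (B3). Its rows are independent in cases (b) and (c). Put $N=x+Z$ and $O=O(N)$. For weights satisfying
$$\frac{r_1}{\lambda_1}\le\dots\le\frac{r_m}{\lambda_m},\qquad\frac1{2+\tau\|x_{\le i}\|}\le r_i\le\frac1{\sqrt\mu}, \tag{5}$$
we seek a lower bound on $\mathcal A=\sum_ir_i\,\mathbb E\langle x_i,O_i\rangle$.

**Lemma 4 (Anti-Concentration).** *(i) $\mathbb P(\sigma_{\min}(N)\le u)\le n^2u/\sqrt\mu$ for all $u>0$. (ii) If $|J|<m$ and $\|v\|=1$, then $\operatorname{dist}(v,\operatorname{span}N_J)\gtrsim\sqrt\zeta/(1+\|x_J\|)$ with probability $\gtrsim1$.*

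*Proof.* Write $Z=Z^0+\sqrt{\mu/n}\,\Gamma$, with $\Gamma$ standard Gaussian and independent of $Z^0$.

For (i), use $\sigma_{\min}(N)\ge m^{-1/2}\min_i\operatorname{dist}(N_i,\operatorname{span}N_{-i})$. Given $Z^0$ and the other rows, each distance is at least the absolute value of a Gaussian of variance $\mu/n$. A union bound gives (i).

For (ii), assume $J\ne\emptyset$ and discard the other rows. Let $a=N_Jv$, and let $B$ be the restriction of $N_J$ to $v^\perp$. Put $h=\min\{\|B^\top w\|:\langle w,a\rangle=\|a\|\}$. The squared distance is
$$\min_w\big[(1-\langle w,a\rangle)^2+\|B^\top w\|^2\big]=\frac{h^2}{h^2+\|a\|^2}.$$
Since $\mathbb E\|a\|^2\le\|x_J\|^2+1$, we have $\|a\|\le2(1+\|x_J\|)$ with probability at least $3/4$.

Condition on $Z^0$ and $\Gamma v$, and rotate $\mathbb R^{|J|}$ so that $a$ lies on the first axis. Then $h$ is the distance from the first row of $B$ to the span of the others. So $h^2$ stochastically dominates $(\mu/n)\chi^2_{n-m+1}$, and exceeds $\zeta/4$ with conditional probability $\gtrsim1$. ∎

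We first treat case (a). Use $\langle x_i,O_i\rangle\ge q_i(N)-\|Z_i\|$ and $\mathbb E\|Z_i\|\le1$. Lemma 1 with $s_i=r_i/\lambda_i$, followed by Lemma 4, gives
$$\mathcal A+\frac{2m}{\sqrt\mu}\ge\sum_ir_i\,\mathbb E\operatorname{dist}(x_i,\operatorname{span}N_{<i})\gtrsim\sqrt\zeta\,\max_i\frac{r_i\|x_i\|}{1+\|x_{<i}\|}. \tag{6}$$
Let $R=Cm/(p\sqrt{\mu\zeta})$ and $\theta=(1+R)^m$. Suppose that $\tau\theta\le1$ and $\|x\|>\theta$. Take the first $i$ with $1+\sum_{j\le i}\|x_j\|>(1+R)^i$, and put $y=(1+R)^{i-1}$. Then $1+\|x_{<i}\|\le y$ and $\|x_i\|\ge Ry$. By (5),
$$r_i\|x_i\|\ge\frac{Ry}{2+\tau(1+R)y}\ge\frac{Ry}3.$$
For large $C$, the left side of (6) is therefore at least $8m/(p\sqrt\mu)$.

The same conclusion holds with $\theta=\kappa R$. Indeed, $\sum_ir_iq_i(N)\ge r_1\|N\|/\kappa$, and the mean of the right side is at least $r_1\|x\|/\kappa\ge R/3$.

We next treat independent rows. Apply Lemma 2 with $z=Z_i$ and $y=x_i$. Negating a row negates the same row of the polar factor, and $Z_i$ is symmetric. Hence $2\mathbb E\langle x_i,O_i\rangle=\mathbb ED$. Put $u=\|x_i\|/(1+\|x_{-i}\|)$. By Lemma 4, $\|b\|\gtrsim\sqrt\zeta\,u$ with probability $\gtrsim1$. Condition on the other rows, and note that $\|Z_i\|\le3$ implies $D\gtrsim\min(\Theta,\sqrt\Theta)$.

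In case (c), the range of $\Pi$ contains a unit vector $\nu\perp b$. With probability at least $1/3$,
$$|\langle Z_i,\nu\rangle|\ge\tfrac12\sqrt{\mu/n},\qquad|\langle Z_i,b\rangle|\le3\|b\|/\sqrt n,\qquad\|Z_i\|\le3.$$
On this event $\sin^2\angle(a,b)\ge\mu/37$, so $\Theta\gtrsim\mu\|b\|^2$.

In case (b), $a$ is a one-dimensional Gaussian of variance at most one. The event $\|a\|\le\|b\|/2$ has probability $\gtrsim\min(1,\|b\|)$ and implies $\Theta\ge\|b\|^2$. Regressing $Z_i$ on $a$ shows that conditioning on this event does not increase $\mathbb E\|Z_i\|^2$. Hence $\|Z_i\|\le3$ with conditional probability at least $8/9$.

We conclude that
$$\mathbb E\langle x_i,O_i\rangle\gtrsim\varphi(u),\qquad\varphi(u)=\begin{cases}\zeta^{3/2}\min(u^3,u)&\text{in case (b)},\\ \mu\zeta\min(u^2,u)&\text{in case (c)}.\end{cases} \tag{7}$$

Now apply Lemma 1 with $Y=\Lambda x$. Write each difference of nuclear norms as an integral, and use (7) with the mean $x_{<i}+hx_{\{i\}}$:
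$$\mathcal A\ge\sum_ir_i\int_0^1\mathbb E\big\langle x_i,O(Z+x_{<i}+hx_{\{i\}})_i\big\rangle\,dh\gtrsim\sum_ir_i\,\varphi\Big(\frac{\|x_i\|}{1+\|x_{<i}\|}\Big).$$
Keep only the indices with $\|x_{<i}\|<1$. For these, $r_i\ge1/(3+\|x_i\|)$, and the sum of $\min(\|x_i\|,1)^2$ is at least $\bar x^2$. This proves the next lemma.

**Lemma 5 (Gaussian Alignment).** *For an absolute constant $c_0\in(0,1]$, we have $\mathcal A\ge F(x)$, where*
$$F(x)=\begin{cases}\frac{2m}{\sqrt\mu}\big(\frac4p\mathbf 1\{\|x\|>\theta\}-1\big)&\text{in case (a)},\\ c_0(\zeta/m)^{3/2}\,\mathbf 1\{\|x\|>1\}&\text{in case (b)},\\ c_0\mu\zeta\,\bar x^2&\text{in case (c)}.\end{cases}$$
*In case (a), $\theta$ is either $(1+R)^m$ or $\kappa R$, and we require $\tau\theta\le1$. In every case, $-Q\le F(x)\le Q\bar x$.*

**Parameters.** Let $\omega=\Xi^{-C_0}$, where the absolute constant $C_0$ is chosen last. No $Q$ below depends on $C_0$. Take $\theta$ as above in case (a), $\theta=1$ in case (b), and $\theta^2=16\omega\rho/(c_0\mu\zeta p)\le1$ in case (c). For $0<\epsilon\le\omega^{22}/\sqrt{\log(3+L\Delta)}$, set
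$$\begin{gathered}\tau=\frac\epsilon\theta,\qquad\alpha=\frac{2\tau^2}{1+\tau^2},\qquad\beta_1=\beta_2=\beta=1-\alpha,\\ k=\Big\lceil\frac{7\log(1/\omega)}\alpha\Big\rceil,\qquad\eta=\frac{\omega\tau}{kL\rho},\qquad T=\Big\lceil\frac{kL\Delta}{\omega^2\tau^2}\Big\rceil.\end{gathered} \tag{8}$$
The first $k$ iterations are a warmup with step size zero. These choices give $\tau\theta\le1$, $\beta^k\le\omega^7$ and $\tau\le\omega^{21}/\sqrt{\log(3+L\Delta)}$.

**Controlling the steps.** Let $u_{t,i}=\hat v_{t,i}/\lambda_i^2$. We analyze an auxiliary run that uses $\max(u_{t,i},\mu/2)$ in place of $u_{t,i}$ when forming $s_t$. Since $c\le1/\kappa$, this run satisfies
$$\lambda_is_{t,i}\le\sqrt{2/\mu},\qquad\|\Lambda(W_{t+1}-W_t)\|\le\eta\rho. \tag{9}$$

To compare the two runs, fix $i$ and let
$$Y_j=\frac{\mu\|g_{j,i}+\xi_{j,i}\|^2}{\mathbb E[\|g_{j,i}+\xi_{j,i}\|^2\mid\mathcal F_{j-1}]}\le\|g_{j,i}+\xi_{j,i}\|^2.$$
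Conditionally, $Y_j$ has mean $\mu$ and second moment at most $16K$. Thus $\mathbb E[e^{-hY_j}\mid\mathcal F_{j-1}]\le e^{-h\mu+8Kh^2}$ for $h\ge0$. For $t>k$ we have $\sum_jw_{t,j}^2\le2\alpha$, so Chernoff's bound gives
$$\mathbb P(u_{t,i}<\mu/2)\le\exp\big(-\mu^2/(256K\alpha)\big).$$
Since $T\le(1+L\Delta)\tau^{-5}$, our bound on $\tau$ makes $mT$ times this probability at most $p/2$. The two runs therefore share $W_1,\dots,W_T$ with probability at least $1-p/2$. From now on we work with the auxiliary run.

**Gaussian approximation.** Fix $t\ge1$. We compare the update at time $t+k$ with the Gaussian model at $x=g_t/\tau$. Write $w_j=w_{t+k,j}\le2\alpha\beta^{t+k-j}$. By (2), (8) and (9),
$$L\Big(\sum_jw_j\|\Lambda(W_j-W_t)\|^2\Big)^{1/2}\le2kL\eta\rho=2\omega\tau. \tag{10}$$
The momentum is $\hat M_{t+k}=\tau\Lambda(x+Z')$, where
$$Z'=\sum_j\frac{w_j}\tau(g_j-g_t)+\sum_{j<t}\frac{w_j}\tau\xi_j+\sum_{j=t}^{t+k}\frac{w_j}\tau\xi_j.$$
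The first sum has norm at most $2\omega$. The second has mean norm at most $Q\beta^k$. Also $\mathbb E\|Z'\|^2\le Q$. Call the third sum $S$. Because $\tau^2=\alpha/(1+\beta)$, its coefficients $a_j=w_j/\tau$ satisfy $a_j\le4\tau$ and $\sum_{j\ge t}a_j^2=1+O(\beta^k)$.

Condition on $\mathcal F_{t-1}$. Smooth any 1-Lipschitz test function by Gaussian convolution of standard deviation $h$. This changes it by at most $nh$. Its second and third derivatives then have operator norms at most $C/h$ and $C/h^2$.

Replace the $\xi_j$ in $S$, from last to first, by independent $\mathcal N(0,\Sigma(W_t))$ variables. At each replacement, apply Taylor's formula conditionally on $\mathcal F_{j-1}$ and the later Gaussians. The first-order terms vanish. Since $\|\Sigma(W_j)-\Sigma(W_t)\|_*\le K\omega\tau$ for $t\le j\le t+k$, the total error is at most
$$2nh+\sum_{j\ge t}\Big(\frac{CK\tau a_j^2}h+\frac{Qa_j^3}{h^2}\Big)\le Q\tau^{1/3}\qquad\text{for }h=\tau^{1/3}.$$
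Normalizing the variance of the Gaussian sum costs a further $Q\beta^k$.

Kantorovich–Rubinstein duality turns this bound on Lipschitz tests into a coupling with the same mean distance. The coupling can be chosen measurably in the history (Villani, 2009, Chapter 5). On an extended probability space we thus obtain $Z$, distributed as $\mathcal N(0,\Sigma(W_t))$ given $\mathcal F_{t-1}$, with $\mathbb E\|S-Z\|\le Q\omega^7$. Consequently,
$$\mathbb P(\|Z'-Z\|>3\omega)\le Q\omega^6. \tag{11}$$

**Freezing the scaling factors.** Let $\varsigma_{j,i}=\mathbb E[\|\xi_{j,i}\|^2\mid\mathcal F_{j-1}]\in[\mu,1]$. Define the $\mathcal F_{t-1}$-measurable quantities
$$u_i^0=\|g_{t,i}\|^2+\varsigma_{t,i},\qquad s_i^0=\frac1{\lambda_i\sqrt{u_i^0}+\delta},\qquad r_i=\lambda_i\operatorname{clip}(s^0)_i.$$
Relabel the rows so that $s^0$ is nondecreasing. Then
$$\min(s_i^0,\,d\,s_1^0)\le\operatorname{clip}(s^0)_i\le\max(s_i^0,\,c\,s_m^0),\qquad\frac1{2+\tau\|x_i\|}\le\lambda_is_i^0\le\frac1{\sqrt\mu}.$$
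Together with (4), these inequalities give (5).

We compare $r_i$ with the actual weight $r_i'=\lambda_is_{t+k,i}$. By (10), replacing every $g_j$ by $g_t$ changes $\sqrt{u_{t+k,i}}$ by at most $2\omega\tau$. After this replacement, $u_{t+k,i}-u_i^0$ equals
$$2\Big\langle g_{t,i},\sum_jw_j\xi_{j,i}\Big\rangle+\sum_jw_j(\|\xi_{j,i}\|^2-\varsigma_{j,i})+\sum_jw_j(\varsigma_{j,i}-\varsigma_{t,i}).$$
Both martingale sums have $L^2$ norm at most $Q\tau$, and the last sum has absolute value at most $2K\omega\tau$. Since $u_i^0\ge\max(\mu,2\sqrt\mu\|g_{t,i}\|)$, we get $\mathbb E|\sqrt{u_{t+k,i}/u_i^0}-1|\le Q\tau$.

The floor and the stabilizer do not enlarge relative errors. Neither does clipping, by monotonicity and homogeneity. With (11), the event
$$\mathcal B=\{\|Z'-Z\|>3\omega\}\cup\{\max_i|r_i'/r_i-1|>\omega\}$$
therefore has probability at most $Q\omega^6\le\omega^5$.

**Transferring the alignment.** With $N=x+Z$, define
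$$Y=\sum_ir_i\langle x_i,O(N)_i\rangle,\qquad Y'=\sum_ir_i'\langle x_i,O(x+Z')_i\rangle,$$
so that $\mathbb E[Y\mid\mathcal F_{t-1}]=\mathcal A$. Since $q_i\ge0$, we always have $Y'\ge-\rho\|Z'\|$. Put $e=\min(1,3\omega/\sigma_{\min}(N))$ and
$$H=\begin{cases}\sum_ir_i\|x_i\|,&\|x\|\le1,\\ \sum_ir_i\big(q_i(N)+\|Z_i\|+1\big),&\|x\|>1.\end{cases}$$
Then $|Y|\le H$. Outside $\mathcal B$, apply Lemma 3. For $\|x\|\le1$ it applies directly. For $\|x\|>1$ we first write $\langle x_i,O_i\rangle=q_i-\langle Z_i,O_i\rangle$. In both cases we obtain
$$Y'\ge Y-C(e+\omega+\mathbf 1_{\mathcal B})H-\rho\|Z'\|\mathbf 1_{\mathcal B}. \tag{12}$$

To handle unbounded gradients, we need the conditional estimate
$$\mathbb E[H^4\mid\mathcal F_{t-1}]^{1/4}\le Q(\mathcal A_++\bar x). \tag{13}$$
This is immediate for $\|x\|\le1$. Otherwise let $q(z)=\sum_ir_iq_i(x+z)$. The conditional mean of $q(Z)$ is at most $\mathcal A_++m/\sqrt\mu$. By Markov's inequality and Lemma 4(i), some $z$ satisfies all of
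$$q(z)\le4(\mathcal A_++m/\sqrt\mu),\qquad\|z\|\le2\sqrt m,\qquad\sigma_{\min}(x+z)\ge\sqrt\mu/(4n^2).$$
Lemma 3 then gives $q(Z)\le(1+Q\|Z-z\|)q(z)$ for every $Z$, which proves (13).

Lemma 4(i) also gives $\mathbb P(e>u\mid\mathcal F_{t-1})\le Q\omega/u$, and hence $\mathbb E[e^{4/3}\mid\mathcal F_{t-1}]\le Q\omega$. The event $\mathcal G=\{\mathbb P(\mathcal B\mid\mathcal F_{t-1})\le\omega\}$ has probability at least $1-\omega^4$. On $\mathcal G$, Hölder's inequality bounds the conditional mean of the first two terms on the right of (12) below by
$$\mathcal A-Q\omega^{3/4}(\mathcal A_++\bar x).$$
This is increasing in $\mathcal A$ for large $C_0$, so by Lemma 5 it is at least $F(x)-Q\omega^{3/4}\bar x$. Outside $\mathcal G$ we use $Y'\ge-\rho\|Z'\|$ and $|F|\le Q$. By Cauchy–Schwarz, all remaining terms contribute at most $Q\omega^2$.

**Lemma 6 (Expected Alignment of DGA-Muon).** *For every $t\ge1$, with $x=g_t/\tau$, the auxiliary run satisfies*
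$$\mathbb EY'\ge\mathbb E\big[F(x)-Q\omega^{3/4}\bar x\big]-Q\omega^2.$$

We can now sum the descent. By (B1) and (9),
$$f(W_{t+k+1})\le f(W_{t+k})-\eta\tau Y'+(k+\tfrac12)L\eta^2\rho^2\le f(W_{t+k})-\eta\tau\big(Y'-\tfrac32\omega\rho\big).$$
Sum over $t=1,\dots,T$, using $W_{k+1}=W_1$ and $\Delta/(\eta\tau T)\le\omega\rho$. For $x=g_{\hat t}/\tau$, Lemma 6 gives
$$\mathbb E\big[F(x)-Q\omega^{3/4}\bar x\big]\le3\omega\rho. \tag{14}$$

In cases (a) and (b), it follows that $\mathbb EF(x)\le Q\omega^{3/4}$. For large $C_0$ this forces $\mathbb P(\|x\|>\theta)\le p/2$.

In case (c), Young's inequality gives $Q\omega^{3/4}\bar x\le\frac12F(x)+Q\omega^{3/2}$. Then (14) implies $\mathbb E\bar x^2\le8\omega\rho/(c_0\mu\zeta)=p\theta^2/2$, and the same conclusion follows.

Finally, $\|x\|>\theta$ means $\|g_{\hat t}\|>\epsilon$. Returning to the actual run costs another $p/2$, and (8) gives $T\le1+C\theta^4\omega^{-2}\log(1/\omega)L\Delta\epsilon^{-4}$. We have proved our main result.

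**Theorem 1 (Scale-Free Convergence of DGA-Muon).** *Assume (B1)–(B3) and (4). Let $p\in(0,1/2]$, $\Xi=nK/(\mu p)$ and $0<\epsilon\le\Xi^{-C}/\sqrt{\log(3+L\Delta)}$. Run DGA-Muon with one stochastic gradient per step, using the parameters and warmup of (8). Then*
$$\mathbb P\big(\|\Lambda^{-1}\nabla f(W_{\hat t})\|_F\le\epsilon\big)\ge1-p,\qquad T\le1+\mathcal C\,\frac{L\Delta}{\epsilon^4},$$
*where*
$$\mathcal C=\begin{cases}\Xi^C\min\{\Xi^{Cm},\kappa^4\}&\text{for arbitrary correlations},\\[2pt] \Xi^C&\text{for uncorrelated rows and }m=n,\\[2pt] \dfrac{Cm\log\Xi}{\mu^5p^2}\Big(\dfrac n{n-m}\Big)^2&\text{for uncorrelated rows and }m<n.\end{cases}$$
*Every bound is uniform in $\Lambda$, $\delta$, $c$ and $d$. The parameters (8) do not depend on $\Lambda$ unless the $\kappa^4$ branch is used.*

To compare with Zhang and Yu, take $\Lambda=\lambda I$ and $\sigma^2=m\lambda^2$. Every clipping window then satisfies (4). For uncorrelated rows, $n\ge2m$ and fixed $\mu,p$, the bound in the original units is $O(L\Delta\sigma^2\epsilon^{-4}\log\Xi)$. A logarithm replaces the factor $(s_{\max}/s_{\min})^4m^2$. For general $\Lambda$, the same case matches, up to that logarithm, the bound $O(mL\Delta\epsilon^{-4})$ of Ghadimi and Lan (2013) for SGD supplied with the preconditioner $\Lambda^{-2}$.

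The theorem has limits. Its noise assumptions do not follow from (A1)–(A3), although Proposition 2 shows that some addition is needed. The accuracy threshold is inverse polynomial with a large exponent. As in the earlier theorem, orthogonalization is exact. We do not know whether correlated rows force an exponential dependence on $m$.

## 6 DGA-Muon Provably Outperforms Muon

### 6.1 Problem Setup

Let $2\le m\le n$, $\kappa\ge1$, $\Lambda=\operatorname{Diag}(\kappa,1,\dots,1)$ and $X=\Lambda W$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, vanishes on $[5,\infty)$, and has $|\chi'|\le1/2$. For $u\in\{\pm e_1,\pm e_2\}\subset\mathbb R^n$, let $U$ have second row $u$ and all other rows zero. Define
$$\Phi_u(X)=X-\chi(\|X\|)U,\qquad f_u(W)=\sqrt{1+\|\Phi_u(\Lambda W)\|^2}-1.$$
Let $f_0$ be the same function with $U=0$. The initial matrix has second row $6e_1$ and all other rows zero. The entries of $\xi_t$ are independent $\mathcal N(0,1/n)$ variables.

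Then $\min f_u=0$, and (B1)–(B3) hold with $\mu=1$, $K=3m^2$ and $L,\Delta\le C$. The Jacobian of $\Phi_u$ has singular values at least $1/2$. Therefore
$$\|g(W)\|\le\tfrac1{10}\ \Longrightarrow\ f_u(W)\le\tfrac1{40}\ \Longrightarrow\ \|X-U\|<\tfrac14. \tag{15}$$
By Theorem 1, DGA-Muon reaches loss $1/40$ within $n^C$ steps with probability at least $3/4$, whatever $\kappa$ is.

### 6.2 The Lower Bound for Muon

Give Muon any fixed $\beta_1\in[0,1)$. Its step size $\eta_t\ge0$ may depend on $G_1,\dots,G_t$. We require only that every realized sequence is *unimodal*, meaning nondecreasing and then nonincreasing. This covers constant, cosine and warmup-stable-decay schedules.

Let $T\le(\kappa/n)^{1/3}/14$, and call a step *large* if $\eta_t\ge1/(4T)$. We first run Muon on $f_0$ and show that large steps rarely land in the ball $\|X\|\le5$.

Write $N_t=\sum_{j\le t}\beta_1^{t-j}(g_j+\xi_j)$ and $\Lambda N_t=PO$. Since $\|g_j\|\le1$, Markov's inequality gives $\max_{t\le T}\|N_t\|\le16\sqrt m\,T$ with probability at least $7/8$.

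Choose an $\mathcal F_{t-1}$-measurable unit vector $\nu\perp X_{t,1}$. The first row of $X$ moves by $-\kappa\eta_tO_1$. So a large step that lands in the ball has $|\langle O_1,\nu\rangle|\le20T/\kappa$. By (1),
$$\kappa N_{t,1}=P_{11}O_1+\sum_{j>1}\langle N_{t,j},O_1\rangle O_j,\qquad P_{11}\le\kappa\|N_t\|.$$
On the preceding event, such a step therefore forces
$$|\langle N_{t,1},\nu\rangle|\le\|N_t\|(20T+1)/\kappa\le336\sqrt m\,T^2/\kappa.$$
Given $\mathcal F_{t-1}$, this inner product is Gaussian with variance $1/n$. The probability that it is this small for some $t\le T$ is at most $336nT^3/\kappa\le1/8$. Hence, with probability at least $3/4$, no large step lands in the ball.

Now run all five problems with the same noise. Their iterates agree up to and including the first time $b$ with $\|X_b\|\le5$. If $b>T$, no run on an $f_u$ reaches loss $1/40$, by (15).

Suppose instead that $b\le T$ and that step $b-1$ is small. The second row moves by exactly $\eta_t$ at step $t$, and it has traveled at least $1$. Some earlier step was therefore large. By unimodality, every later step is small in each run, so the second row moves less than $1/4$ after time $b$.

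By (15), success on $f_u$ then requires $\|X_{b,2}-u\|<1/2$. This holds for at most one of the four values of $u$. Averaged over $u$, the success probability is at most $\frac14+\frac14$.

**Theorem 2 (Separation from Muon).** *For all $2\le m\le n$ and $\kappa\ge1$, the four problems above have the following properties.*

1. *On each of them, DGA-Muon with (4) and (8) attains $f_u\le1/40$ within $n^C$ steps, with probability at least $3/4$.*
2. *For every fixed momentum and every unimodal step-size rule, there is a $u$ for which Muon has $f_u(W_t)>1/40$ for all $t\le(\kappa/n)^{1/3}/14$, with probability at least $1/2$.*

The gap is unbounded in $\kappa$, already for $2\times2$ matrices. It is measured in the loss, so it does not depend on a choice of gradient norm. With exact orthogonalization and its usual rescaling to a fixed Frobenius norm, NorMuon coincides with Muon on these shapes (Zhang and Yu, 2026, Section 3.1). The lower bound thus applies to NorMuon as well.
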